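\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\m}{{\mathbf m}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\bn}{{\boldsymbol \nu}}
\newcommand{\bt}{{\boldsymbol \tau}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\step}[1]{\smallskip\noindent$\bullet$ \emph{#1}}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Waves trapped by a Dirichlet--Neumann interface:\\
counterexamples to stabilization with strongly rotated\\
multipliers and under geometric control}
\author{Claude}
\date{Autonomous unpublished manuscript}
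\maketitle

\begin{abstract}
The Neumann feedback attached to a rotated multiplier $\m$ is known to stabilize the wave equation uniformly when $\m\cdot\bt\le0$ on the interface between the Dirichlet and Neumann parts of the boundary. We prove that this orientation condition cannot be removed. In every dimension $n\ge2$, and for every multiplier whose rotation angle is close enough to $\pi/2$, we build a $\mathcal C^\infty$ domain which satisfies all the other hypotheses and in which the energy has no uniform decay. The plane example also shows that, for mixed boundary conditions, the geometric control condition implies neither internal stabilization nor internal observability. The waves are trapped by diffraction at two points of the interface, although every ray escapes.
\end{abstract}

\section*{Introduction}

Let $\Omega\subset\R^n$ be a bounded domain whose boundary is split into a Dirichlet part $\partial\Omega_D$ and a Neumann part $\partial\Omega_N$. We consider the damped wave problem
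$$(S)\quad\left\{\begin{array}{ll}
u''-\Delta u+a_0\,u'=0&\text{in }\Omega\times\R_+^*\,,\\
u=0&\text{on }\partial\Omega_D\times\R_+^*\,,\\
\partial_\nu u=-a_1\,g(u')&\text{on }\partial\Omega_N\times\R_+^*\,,\\
u(0)=u_0\,,\quad u'(0)=u_1&\text{in }\Omega\,,
\end{array}\right.$$
where $a_0$ and $a_1$ are bounded non-negative functions. The question is whether the energy
$$E(u,t)=\frac12\int_\Omega\bigl(|u'(t)|^2+|\nabla u(t)|^2\bigr)\,d\x$$
tends to zero uniformly on bounded sets of initial data.

In the multiplier method one chooses a vector field $\m$ and takes
$$\partial\Omega_N=\{\m\cdot\bn>0\}\,,\qquad a_0=0\,,\qquad a_1=\m\cdot\bn\,,$$
where $\bn$ is the outward unit normal. For $\m(\x)=\x-\x_0$ this is the feedback of Komornik and Zuazua \cite{KZ}. Solutions are singular along the interface $\Gamma=\overline{\partial\Omega_D}\cap\overline{\partial\Omega_N}$. As shown by Grisvard \cite{Gr} and by Bey, Loh\'eac and Moussaoui \cite{BLM}, the Rellich relation then contains an extra term $\int_\Gamma\m\cdot\bt\,|\zeta|^2$. Here $\zeta$ is the singular coefficient, and $\bt$ is the unit conormal of $\Gamma$ which points into $\partial\Omega_D$. Cornilleau, Loh\'eac and Osses \cite{CLO} extended this relation to the rotated multipliers of Osses \cite{Os}, and proved uniform decay under the orientation condition $\m\cdot\bt\le0$. More general fields are treated in \cite{CL}.

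Geometric optics does not see this condition. Whatever the sign of $\m\cdot\bt$, every ray is deflected by $\partial\Omega_N$ within a fixed time, so the geometric control condition of Bardos, Lebeau and Rauch \cite{BLR} holds. One may therefore suspect that the orientation condition is an artifact of the method. The theorem of \cite{BLR} does not allow an interface, however. In the presence of an interface, Cornilleau and Robbiano proved logarithmic decay of regular solutions without any geometric condition \cite{CR1}. For internal damping they proved exponential decay under a strengthened control condition \cite{CR2}, leaving open the case of the usual one.

We show that the orientation condition cannot be dropped for strongly rotated multipliers, and that the usual geometric control condition is not sufficient for the mixed problem, already in the plane and for internal damping.

The mechanism is as follows. Along a ray, the component of the velocity on $\m$ increases until $\partial\Omega_N$ is met. A wave focused exactly on a point of $\Gamma$ does not obey the law of reflection, and if $\m\cdot\bt>0$ there, it can leave with a smaller component than it had on arrival. We place Dirichlet mirrors which carry such a wave, without loss, from one point of $\Gamma$ to another and back.

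\section{Notations and main results}

Let $\x_0\in\R^n$, let $A$ be a real skew-symmetric matrix, and let $d>0$ satisfy $d^2+\|A\|^2=1$ (operator norm). The rotated multiplier is
$$\m(\x)=(dI+A)(\x-\x_0)\,,$$
and $\alpha=\arccos d$ is its rotation angle. We work with bounded connected open sets such that
\begin{equation}\label{G}
\left|\begin{array}{l}
\partial\Omega\text{ is of class }\mathcal C^\infty\text{, and $0$ is a regular value of }\m\cdot\bn:\partial\Omega\to\R\,,\\
\partial\Omega_N=\{\m\cdot\bn>0\}\,,\quad\partial\Omega_D=\{\m\cdot\bn\le0\}\neq\emptyset\,.
\end{array}\right.
\end{equation}
Then $\Gamma=\{\m\cdot\bn=0\}$ is a smooth compact manifold of dimension $n-2$. All the geometric hypotheses of \cite{CLO} are satisfied, except possibly the orientation condition
\begin{equation}\label{O}
\m\cdot\bt\le0\quad\text{on }\Gamma\,.
\end{equation}
On the feedback function we assume that
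\begin{equation}\label{F}
g\text{ is continuous and non-decreasing,}\qquad |g(s)|\le K|s|\quad\text{for some }K>0\,.
\end{equation}
Let $H^1_D$ be the space of functions of $H^1(\Omega)$ which vanish on $\partial\Omega_D$. By the theory of maximal monotone operators, $(S)$ is well posed in $H^1_D\times L^2(\Omega)$ and the energy is non-increasing. Data in the domain of the generator give strong solutions, with $u'\in L^\infty(\R_+;H^1_D)$ and $u'',\Delta u\in L^\infty(\R_+;L^2(\Omega))$; see \cite{Ko,CLO}.

Take $a_0=0$ and $a_1=\m\cdot\bn$. If \eqref{O} holds and $|g(s)|\ge c\min(|s|,|s|^r)$ with $c>0$, the theorems of \cite{CLO} give uniform decay, exponential if $r=1$ and rational if $r>1$. Our examples satisfy instead
\begin{equation}\label{ND}
\forall T>0\,,\ \forall E_0>0\,,\qquad\sup\bigl\{E(u,T)\ :\ u\text{ solves }(S)\,,\ E(u,0)=E_0\bigr\}=E_0\,.
\end{equation}

We call \emph{ray} a Lipschitz curve $\x:[0,T]\to\overline\Omega$ of unit speed such that $\x''=-\bn(\x)\Lambda$, where $\Lambda$ is a non-negative measure carried by the times at which $\x(t)\in\partial\Omega$. The generalized geodesics of Melrose and Sj\"ostrand \cite{MS} are rays. Since $A$ is skew-symmetric, every ray satisfies
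\begin{equation}\label{ray}
\bigl(\m(\x)\cdot\x'\bigr)'=d-(\m\cdot\bn)\,\Lambda\,.
\end{equation}
Hence, if $T>T_0:=2\max_{\overline\Omega}|\m|/d$, the measure $\Lambda$ charges the set of times at which $\m\cdot\bn>0$. This is the usual escape function argument (see \cite{Mi}). It shows that, under \eqref{G}, $\partial\Omega_N$ satisfies the geometric control condition.

\subsection*{The orientation condition cannot be removed}

\begin{theorem}\label{T1}
There exists $d_0\in(0,1)$ with the following property. For every $n\ge2$ and every rotated multiplier $\m$ on $\R^n$ with $0<d<d_0$, there is a domain $\Omega$ satisfying \eqref{G} such that \eqref{ND} holds for $a_0=0$, $a_1=\m\cdot\bn$ and every $g$ satisfying \eqref{F}.
\end{theorem}

\subsection*{Geometric control is not sufficient}

\begin{theorem}\label{T2}
Let $n=2$ and $0<d<d_0$. The domain of Theorem \ref{T1} can be chosen so that the curvature of $\partial\Omega$ has only simple zeros, and so that there are two points $p,q\in\Gamma$ and a compact set $\cT\subset\overline\Omega$ with the following properties.
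\begin{enumerate}
\item[(i)] Every ray of length greater than $T_0$ meets $\omega=\overline\Omega\setminus\cT$.
\item[(ii)] Property \eqref{ND} holds whenever $a_0$ vanishes on $\cT$, $a_1$ tends to $0$ at $p$ and $q$, and $g$ satisfies \eqref{F}.
\item[(iii)] If $a_0=0$ and $a_1=0$, then for every $T>0$,
$$\inf\Bigl\{\int_0^T\!\!\int_\omega|u'|^2\,d\x\,dt\ :\ u\text{ solves }(S)\,,\ E(u,0)=1\Bigr\}=0\,.$$
\end{enumerate}
Moreover, (ii) and (iii) remain true if $\partial\Omega_N$ is reduced to two arbitrarily short open subarcs, one ending at $p$ and the other at $q$, with the Dirichlet condition everywhere else.
\end{theorem}

\begin{remark}\rm
In Theorem \ref{T2} the boundary has no contact of infinite order with its tangents. Let $a_0$ be smooth and positive exactly on $\omega$, and let $a_1=0$. With the Dirichlet condition on the whole boundary, the energy decays exponentially, by (i) and \cite{BLR,Le}. Changing this condition to the Neumann one on two arbitrarily short arcs destroys all uniform decay.
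\end{remark}

\begin{remark}\rm
The plane domain is not simply connected, and we do not compute $d_0$. We make no claim about radial or weakly rotated multipliers.
\end{remark}

Several ideas in the proof are classical. The obstruction to uniform decay by concentrated approximate solutions goes back to Ralston \cite{Ra}. It is known from diffraction by cones that a wave focused on the tip can be diffracted at leading order \cite{CT,MW}. The design of two mirrors with a prescribed correspondence of rays, by means of a differential equation, comes from antenna theory \cite{Ga}. The difficulty here is to close the circuit with no loss at all, using only smooth mirrors on which $\m\cdot\bn<0$.

In Section \ref{S2} we choose the waves at $p$ and $q$. In Section \ref{S3} we build a domain which fits them. Section \ref{S4} contains the construction of quasimodes, and Section \ref{S5} the proofs of the theorems.

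\section{Standing waves at a point of the interface}\label{S2}

\subsection{Angular profiles}

In a half-plane we use polar coordinates $(r,s)$, where $s\in[-\frac\pi2,\frac\pi2]$ is measured from the inner normal. We impose the Dirichlet condition on $s=\frac\pi2$ and the Neumann condition on $s=-\frac\pi2$. For $l\ge0$, set
$$\mu_l=2l+\tfrac12\,,\qquad\phi_l(s)=\sin\bigl(\tfrac\pi4-\mu_ls\bigr)\,.$$
The $\phi_l$ are orthogonal in $L^2(-\frac\pi2,\frac\pi2)$ and have the same norm. Let $\cE$ be their closed real span. The functions $J_{\mu_l}(kr)\phi_l(s)$, where $J_\mu$ is the Bessel function, solve the mixed Helmholtz problem. At infinity they all behave like multiples of $r^{-1/2}\phi_l(s)\sin kr$, with the same phase. Thus $\cE$ is a space of angular profiles of standing waves. The next lemma provides profiles which vanish on intervals.

\begin{lemma}\label{L3}
(i) If $F$ belongs to the Hardy space $H^2$ of the unit disc and has real Taylor coefficients, then $s\mapsto\im\bigl(e^{i(\pi/4-s/2)}F(e^{-2is})\bigr)$ belongs to $\cE$.

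(ii) Let $\beta$ be smooth and real on $[-\frac\pi2,\frac\pi2]$, with $\beta=0$ near $\frac\pi2$ and $\beta(s)+\beta(-s)=\frac\pi2$. There is a function $F_\beta$ as in (i), smooth on the closed disc, such that
$$e^{i(\pi/4-s/2)}F_\beta(e^{-2is})=w_\beta(s)\,e^{i\beta(s)}\,,\qquad
w_\beta(s)=\exp\Bigl(\frac1\pi\int_{-\pi/2}^{\pi/2}\log|2\sin(t-s)|\,\beta'(t)\,dt\Bigr)\,.$$
In particular $w_\beta$ is smooth and positive, and $w_\beta\sin\beta\in\cE$.
\end{lemma}

\begin{proof}
If $F=\sum c_lz^l$, the function in (i) is $\sum c_l\phi_l$. For (ii), put
$$H(z)=\frac1\pi\int_{-\pi/2}^{\pi/2}\log(1-ze^{2it})\,\beta'(t)\,dt\,.$$
The function $\beta'$ is even, smooth and compactly supported, with integral $-\frac\pi2$. So the Taylor coefficients of $H$ are real and rapidly decreasing. From $\arg(1-e^{2i(t-s)})=t-s-\frac\pi2\operatorname{sign}(t-s)$ we get $\im H(e^{-2is})=\beta(s)+\frac s2-\frac\pi4$. Take $F_\beta=e^H$.
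\end{proof}

\subsection{Two matched profiles}

We fix $\gamma=1/20$. At each of the points $P=p,q$, an interval $I_P$ of directions around the normal will be joined to an interval of directions on the Neumann side of the other point. The correspondences between these intervals must preserve energy. They must also be smooth up to the endpoints, because they determine the mirrors.

\begin{proposition}\label{P4}
There exist $\lambda\in(0,\gamma/50)$, non-zero profiles $f_p,f_q\in\cE$, compact intervals
$$I_p\subset[-17\lambda,17\lambda]\,,\quad J_p\subset(16\lambda,\tfrac\pi2]\,,\quad I_q\subset(-2\lambda,8\gamma]\,,\quad J_q\subset(4\gamma,5\gamma)\,,\quad I',I''\subset[-\tfrac\pi2,0)\,,$$
an increasing $\mathcal C^\infty$ diffeomorphism $\sigma_1:J_p\to I_q$ and a decreasing one $\sigma_2:J_q\to I_p$, with the following properties.
\begin{enumerate}
\item[(i)] The intervals $I_p$, $-J_p$ are disjoint, and $f_p$ vanishes outside them. The intervals $I_q$, $-J_q$, $I'$, $I''$ are pairwise disjoint, and $f_q$ vanishes outside them.
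\item[(ii)] $f_p(-b)=f_q(\sigma_1(b))\,|\sigma_1'(b)|^{1/2}$ on $J_p$, and $f_q(-b)=f_p(\sigma_2(b))\,|\sigma_2'(b)|^{1/2}$ on $J_q$.
\item[(iii)] $3\sigma_1(b)+12\lambda<b$ on $J_p$.
\end{enumerate}
\end{proposition}

\begin{proof}
We say that $f$ has a \emph{flat end} at a point if, on one side of this point and at small distance $t$ from it,
\begin{equation}\label{flat}
f^2=\Theta(t)\,t^{-2}e^{-\kappa/t}\,,
\end{equation}
where $\kappa>0$ and $\Theta$ is smooth and positive up to $t=0$.

\step{A basic profile.} Fix a smooth non-increasing function $B\ge0$ on $\R$, positive exactly on $(-\infty,1)$, with $B(t)+B(-t)=\frac\pi2$. Let $\beta_0(s)=B(s/\lambda)$, $w_0=w_{\beta_0}$ and $f_0=w_0\sin\beta_0$. Then $f_0=0$ for $s\ge\lambda$, and $f_0=w_0$ for $s\le-\lambda$. Since $-\frac2\pi\beta_0'$ is a probability density on $[-\lambda,\lambda]$ bounded by $C/\lambda$, we have
\begin{equation}\label{w0}
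C^{-1}(|s|+\lambda)^{-1}\le w_0(s)^2\le C(|s|+\lambda)^{-1}\,,
\end{equation}
with $C$ independent of $\lambda$.

\step{Opening gaps.} Let $\lambda<s_0\le7\gamma$, and let $c_j$ be finitely many distinct points of $(\lambda,s_0)$. Choose $\xi\ge0$ smooth and positive exactly on $(\lambda/2,s_0)$. Choose $\chi\in\mathcal C_c^\infty(-2,2)$ even, with values in $[0,1]$, and equal to $1$ exactly on $[-1,1]$. We require that
$$\xi(s_0-t)=1-\chi(1+t)=t^{-1}e^{-1/t}\quad\text{for small }t>0\,.$$
For small $\eta>0$ we set
$$h=\eta\xi+\sum_jh_j\,,\qquad h_j(s)=\bigl(\tfrac\pi2-\eta\xi(s)\bigr)\chi\Bigl(\frac{s-c_j}\eta\Bigr)\,,\qquad\beta(s)=\beta_0(s)+h(s)-h(-s)\,.$$
On $[0,\frac\pi2]$ the function $\beta$ takes its values in $[0,\frac\pi2]$. It vanishes there exactly for $s\ge s_0$, and equals $\frac\pi2$ exactly on the intervals $|s-c_j|\le\eta$. Therefore $f=w_\beta\sin\beta\in\cE$ is smooth and non-negative. Its zero set consists of $[s_0,\frac\pi2]$ and of the gaps $|s+c_j|\le\eta$. It has flat ends at $s_0$ and at both ends of each gap.

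We claim that $f\to f_0$ in $L^2$ as $\eta\to0$. The function $h_j'$ is supported in $|t-c_j|\le2\eta$, is bounded by $C/\eta$, and has integral zero. Subtract from the logarithmic kernel the constant $\log\eta$ if $|s-c_j|\le4\eta$, and its value at $t=c_j$ otherwise. This gives
$$\Bigl|\int\log|2\sin(t-s)|\,h_j'(t)\,dt\Bigr|\le C\min\Bigl(1,\frac\eta{|s-c_j|}\Bigr)\,.$$
The contribution of $\eta\xi$ is $O(\eta)$. So $w_\beta/w_0$ is bounded, and tends to $1$ away from the points $\pm c_j$. The claim follows, and the convergence is locally uniform with respect to the $c_j$.

We let $f_p$ be the profile obtained with $s_0=17\lambda$ and the single point $c_1=16\lambda$, and we set
$$I_p=[-16\lambda+\eta,17\lambda]\,,\qquad J_p=[16\lambda+\eta,\tfrac\pi2]\,.$$

\step{Adding a jump.} The profile $f_p$ does not vanish at $-\frac\pi2$, so $f_q$ needs an endpoint of the same kind. Take $\beta$ as above, with $s_0=7\gamma$ and the three points $2\lambda$, $4\gamma$ and $c\in(4\gamma,5\gamma]$. Let $\xi_1$ be smooth, zero for $s\le6\gamma$ and positive for $s>6\gamma$. Let $y$ be the odd function equal to $\xi_1\mathbf 1_{s\le8\gamma}$ on $[0,\frac\pi2]$. Write $y=-\sum_{l\ge1}y_l\sin2ls$ and $G(z)=\sum y_lz^l$. Then $G\in H^2$ and $G(e^{-2is})=\tilde y(s)+iy(s)$, where the conjugate function $\tilde y$ is smooth away from $\pm8\gamma$. Lemma \ref{L3}, applied to $F_\beta(1+\eta G)$, shows that
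$$f_q=w_\beta\bigl((1+\eta\tilde y)\sin\beta+\eta y\cos\beta\bigr)\in\cE\,.$$
For small $\eta$ we have $1+\eta\tilde y>0$ on $[-7\gamma,7\gamma]$. On $[-6\gamma,6\gamma]$, $f_q$ is thus the product of $w_\beta\sin\beta$ and a smooth positive function. On $[6\gamma,8\gamma]$ it is smooth and positive, endpoints included. It vanishes for $s>8\gamma$. Again $f_q\to f_0$ in $L^2$. Property (i) holds with
$$I_q=[-2\lambda+\eta,8\gamma]\,,\quad J_q=[4\gamma+\eta,c-\eta]\,,\quad I'=[-4\gamma+\eta,-2\lambda-\eta]\,,\quad I''=[-\tfrac\pi2,-c-\eta]\,.$$

\step{Balancing the masses.} As $\eta\to0$,
$$Q(c,\eta):=\frac{\int_{-J_p}f_p^2\ \int_{-J_q}f_q^2}{\int_{I_p}f_p^2\ \int_{I_q}f_q^2}\ \longrightarrow\
Q_0(c):=\frac{\int_{-\pi/2}^{-16\lambda}f_0^2\ \int_{-c}^{-4\gamma}f_0^2}{\int_{-16\lambda}^{\lambda}f_0^2\ \int_{-2\lambda}^{\lambda}f_0^2}\,.$$
By \eqref{w0}, $Q_0(5\gamma)\ge C^{-1}\log(1/\lambda)$. We fix $\lambda<\gamma/50$ such that $Q_0(5\gamma)>1$, and then $c_-\in(4\gamma,5\gamma)$ such that $Q_0(c_-)<1$. The function $Q$ is continuous in $c$. For each small $\eta$ we may therefore choose $c\in[c_-,5\gamma]$ with $Q(c,\eta)=1$. After multiplying $f_q$ by a positive constant, which stays bounded as $\eta\to0$, we have
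$$\int_{I_q}f_q^2=\int_{-J_p}f_p^2\,,\qquad\int_{I_p}f_p^2=\int_{-J_q}f_q^2\,.$$

\step{The correspondences.} Let $\sigma_1$ be the increasing map which carries $f_p(-b)^2db$ on $J_p$ to $f_q(s)^2ds$ on $I_q$. Let $\sigma_2$ be the decreasing map which carries $f_q(-b)^2db$ on $J_q$ to $f_p(s)^2ds$ on $I_p$. The profiles are smooth and positive inside these intervals. So both maps are diffeomorphisms between the interiors, and (ii) holds.

At the matched endpoints $\frac\pi2\in J_p$ and $8\gamma\in I_q$, both densities are smooth and positive. At the three other pairs of matched endpoints, both ends are flat. Near a flat end \eqref{flat}, the mass counted from the endpoint is
$$\int_0^t\Theta(x)x^{-2}e^{-\kappa/x}dx=e^{-\kappa/t}\,\widetilde\Theta(t)\,,\qquad\widetilde\Theta(t)=\int_0^\infty\Theta\Bigl(\frac t{1+tv}\Bigr)e^{-\kappa v}\,dv\,.$$
The function $\widetilde\Theta$ is smooth and positive up to $t=0$. Hence $-1/\log(\text{mass})=t/(\kappa-t\log\widetilde\Theta(t))$ is a smooth coordinate up to $t=0$. In these coordinates the correspondence is the identity. So $\sigma_1$ and $\sigma_2$ are diffeomorphisms between the closed intervals.

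It remains to prove (iii). If $\sigma_1(b)\le\lambda$, it follows from $b>16\lambda$. If $\sigma_1(b)>\lambda$, then $\int_{-\pi/2}^{-b}f_p^2\le\int_\lambda^{8\gamma}f_q^2$, and the right side tends to $0$ with $\eta$. For small $\eta$ this forces $b>3/2>24\gamma+12\lambda$. We fix such an $\eta$.
\end{proof}

\section{Construction of the domain}\label{S3}

We identify $\R^2$ with $\C$ and take $\m(\x)=e^{i\alpha}(\x-\x_0)$. At a point $P\ne\x_0$ we set
$$\bt_P=\frac{\m(P)}{|\m(P)|}\,,\qquad e_P(s)=\sin s\ \bt_P+\cos s\ i\bt_P\,.$$
A \emph{mirror} is a smooth compact embedded arc. A \emph{beam} is the union of a smooth one-parameter family of segments.

\subsection{A system of two mirrors}

An ellipse sends the rays issued from one focus to the other focus. With a second, small mirror, one can also prescribe the direction from which each ray arrives.

\begin{lemma}\label{L5}
Let $S\in\C$ and $\ell>|S-P|$. Let $J\subset(0,\frac\pi2]$ be a compact interval and $v$ a smooth embedding of $J$ into the unit circle. Let $Y_0(b)$ be the point where the half-line $S+\R_+v(b)$ meets the ellipse $|\x-S|+|\x-P|=\ell$. Assume that $P-Y_0(b)$ has the direction $e_P(\psi_0(b))$, where
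\begin{equation}\label{psi}
0<\psi_0(b)<b\,,\qquad\psi_0'>0\,,\qquad1\text{ is a regular value of }\psi_0'\,.
\end{equation}
Then for small $\delta>0$ there are smooth functions $R>0$, $\psi$ and $Y$ on $J$, which tend to $0$, $\psi_0$ and $Y_0$ in $\mathcal C^\infty(J)$ as $\delta\to0$, such that the following holds with $X(b)=P+R(b)e_P(-b)$.
\begin{enumerate}
\item[(i)] $X$ and $Y$ are mirrors whose curvatures have only simple zeros. The broken line $S\to Y(b)\to X(b)\to P$ has length $\ell$ and successive directions $v(b)$, $e_P(\psi(b))$, $-e_P(-b)$. It meets both mirrors transversally and obeys the law of reflection.
\item[(ii)] The map $(b,t)\mapsto X(b)-t\,e_P(\psi(b))$ is an injective immersion of $J\times[0,\infty)$, and its range does not contain $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $b\in J$ and a small real number $R$, put $X=P+Re_P(-b)$. Let $Y$ be the point of $S+\R_+v(b)$ such that $|Y-S|+|X-Y|=\ell-R$, and let $e_P(\psi(b,R))$ be the direction of $X-Y$. These are smooth functions of $(b,R)$, and $\psi(b,0)=\psi_0(b)$. The equation
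$$R'=R\tan\frac{\psi(b,R)+b}2$$
has the solution $R=0$. For small $\delta$, the solution with $R(\min J)=\delta$ therefore exists on $J$, is positive, and tends to $0$ in $\mathcal C^\infty(J)$. The function $\psi(b)=\psi(b,R(b))$ still satisfies \eqref{psi}.

In the basis $(\bt_P,i\bt_P)$ we have $e_P(s)=(\sin s,\cos s)$, and the differential equation gives
\begin{equation}\label{Xp}
X'=-\frac R{\cos\frac{b+\psi}2}\Bigl(\cos\frac{b-\psi}2\,,\ \sin\frac{b-\psi}2\Bigr)\,.
\end{equation}
It follows that $X'\cdot(e_P(\psi)+e_P(-b))=0$, which is the law of reflection at $X$. Differentiating the relation $|Y-S|+|X-Y|+|X-P|=\ell$, we then get $Y'\cdot(v-e_P(\psi))=0$, which is the law of reflection at $Y$. The arcs $X$ and $Y$ are polar graphs about $P$ and $S$. So they are embedded, and the reflections are transversal. The curvature of $Y$ is close to that of the ellipse. By \eqref{Xp}, the curvature of $X$ is a non-vanishing multiple of $1-\psi'$. This proves (i).

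Let $Z(b,t)$ be the map in (ii), and let $e^\perp(b)=(\cos\psi(b),-\sin\psi(b))$. Then
$$\partial_bZ\cdot e^\perp=-R-t\psi'<0\,,\qquad(Z-P)\cdot e^\perp=-R\sin(b+\psi)<0\,.$$
So $Z$ is an immersion which avoids $P$. For $b_1<b_2$ and $t\ge0$,
$$\bigl(Z(b_2,t)-X(b_1)\bigr)\cdot e^\perp(b_1)=\int_{b_1}^{b_2}X'(b)\cdot e^\perp(b_1)\,db-t\sin\bigl(\psi(b_2)-\psi(b_1)\bigr)\,.$$
The integrand is negative by \eqref{Xp}, because $0<\frac{b-\psi(b)}2+\psi(b_1)\le\frac{b+\psi(b)}2<\frac\pi2$. Hence $Z(b_2,t)$ is not on the line of index $b_1$, and $Z$ is injective.
\end{proof}

\subsection{The complete circuit}

\begin{proposition}\label{P6}
There is $\alpha_0\in(0,\frac\pi2)$ such that, for $\alpha_0<\alpha<\frac\pi2$, one can find a plane domain $\Omega$ satisfying \eqref{G}, whose boundary curvature has only simple zeros, and two points $p,q\in\Gamma$, with the following properties.
\begin{enumerate}
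\item[(i)] Near $P\in\{p,q\}$, $\Omega$ is the exterior of a disc, with $\bn(P)=-e_P(0)$ and $\bt(P)=\bt_P$.
\item[(ii)] $\overline\Omega$ contains the following smooth families of billiard trajectories.

\emph{Family 1.} For $b\in J_p$, a trajectory of length $4$ with two reflections. It leaves $q$ with velocity $e_q(\sigma_1(b))$ and reaches $p$ with velocity $-e_p(-b)$.

\emph{Family 2.} For $b\in J_q$, a trajectory of length $8$ with three reflections. It leaves $p$ with velocity $e_p(\sigma_2(b))$ and reaches $q$ with velocity $-e_q(-b)$.

\emph{Family 3.} For $s\in I'\cup I''$, the segment from $q$ to $q+\frac4Ne_q(s)\in\partial\Omega$, where $N$ is a fixed odd integer.
\item[(iii)] Apart from their endpoints at $p$ and $q$, these trajectories meet $\partial\Omega$ only at the points just listed, transversally, and $\m\cdot\bn<0$ there. Each beam formed by their successive segments is embedded, except at its vertex when it is a sector centred at $p$ or $q$.
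\end{enumerate}
\end{proposition}

\begin{proof}
By translation we are free to choose $\x_0$. We take $p=-1$, $q=1$ and $\x_0=i\tan\varepsilon$, with $\varepsilon\in(2\lambda,3\lambda)$. At a reflection, the jump of velocity is a positive multiple of $-\bn$. So the condition $\m\cdot\bn<0$ reads
\begin{equation}\label{push}
\m\cdot(v_{\rm out}-v_{\rm in})>0\,.
\end{equation}

\step{A limit configuration.} Consider the two sets of data
\begin{equation}\label{data}
\begin{array}{lllll}
S=q\,,&P=p\,,&\ell=4\,,&J=J_p\,,&v(b)=e_q(\sigma_1(b))\,;\\
S=p\,,&P=q\,,&\ell=8\,,&J=J_q\,,&v(b)=e_p(\gamma-\sigma_2(b))\,.
\end{array}
\end{equation}
Suppose first that $\alpha=\frac\pi2$. Then $e_p(s)=e^{-i(s-\varepsilon)}$ and $e_q(s)=-e^{-i(s+\varepsilon)}$. A ray which leaves $q$ with velocity $-e^{-i\varphi}$, $0<\varphi<\pi$, and is reflected by the ellipse, reaches $p$ with velocity $e^{-i\Psi_\ell(\varphi)}$, where
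$$\tan\frac{\Psi_\ell(\varphi)}2=\frac{\ell+2}{\ell-2}\tan\frac\varphi2\,.$$
The rays from $p$ to $q$ are obtained by central symmetry. So the functions $\psi_0$ attached to \eqref{data} are
$$\psi_1=\Psi_4(\sigma_1+\varepsilon)+\varepsilon\,,\qquad\psi_2=\Psi_8(\gamma-\sigma_2-\varepsilon)-\varepsilon\,.$$
Here $0<\sigma_1+\varepsilon<1$ and $30\lambda<\gamma-\sigma_2-\varepsilon<2\gamma$. In particular, the first elliptic arc lies in the open upper half-plane, and the second in the open lower half-plane.

We have $\varphi<\Psi_4(\varphi)\le3\varphi$ on $(0,\pi)$, and $\frac32\varphi\le\Psi_8(\varphi)\le\frac53\varphi$ on $(0,2\gamma)$. With Proposition \ref{P4}, this gives
\begin{equation}\label{ineq}
\max(0,\sigma_1)<\psi_1\le3\sigma_1+12\lambda<b\quad\text{on }J_p\,,\qquad0<\gamma-\sigma_2<\psi_2<4\gamma<b\quad\text{on }J_q\,.
\end{equation}
Both $\psi_1'$ and $\psi_2'$ are positive. Since $\Psi_\ell''\ne0$ on $(0,\pi)$, we also have $\partial_\varepsilon\psi_j'\neq0$. By Sard's theorem we may fix $\varepsilon$ so that $1$ is a regular value of $\psi_1'$ and of $\psi_2'$. Thus \eqref{psi} holds in both cases.

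When $\alpha=\frac\pi2$, the product of $\m$ and the velocity is constant along straight lines. Moreover $\m(P)\cdot e_P(s)=|\m(P)|\sin s$, and $|\m(p)|=|\m(q)|$. So \eqref{ineq} gives \eqref{push} on both elliptic arcs.

Conditions \eqref{psi} and \eqref{push} are open, and so is the position of the arcs in the two half-planes. They remain true for the data \eqref{data} when $\alpha_0<\alpha<\frac\pi2$, for some $\alpha_0$. We fix such an $\alpha$.

\step{The mirrors.} We choose small parameters $\delta_1$, $\delta_2$, $\delta_3$ in this order, each one small with respect to the previous ones.

Consider the line through $p+\delta_1e_p(0)$ with direction $e_p(\gamma/2)$, and let $p'$ be the mirror image of $p$ in this line. Since $17\lambda<\gamma/2$, the ray from $p$ with velocity $e_p(s)$, $s\in I_p$, meets the line transversally and is reflected into the direction $e_p(\gamma-s)$. To have non-zero curvature, we replace the line by the branch of hyperbola
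$$|\x-p'|-|\x-p|=\delta_1^2\,,$$
and we let $M$ be the arc on which these rays meet it. After a dilation by $1/\delta_1$ about $p$, the hyperbola converges locally to the line. So the reflected velocities tend to $e_p(\gamma-s)$ in $\mathcal C^\infty(I_p)$. The reflected rays lie on half-lines issued from $p'$, and the distance travelled from $p$ to a point $\x$ of such a ray is $|\x-p'|-\delta_1^2$.

We apply Lemma \ref{L5} twice, with $\delta=\delta_2$. The first data in \eqref{data} give two mirrors $Y_1$, $X_1$. In the second data we take $S=p'$ and $\ell=8+\delta_1^2$ instead, with $v(b)$ the reflected velocity for $s=\sigma_2(b)$. This small change preserves the hypotheses, and gives $Y_2$, $X_2$. Finally, let $\delta_3=4/N$ with $N$ odd. Let $C'$, $C''$ be the arcs described by $q+\delta_3e_q(s)$ for $s\in I'$ and $s\in I''$. We obtain the three families
$$q\to Y_1\to X_1\to p\,,\qquad p\to M\to Y_2\to X_2\to q\,,\qquad q\to C'\cup C''\,.$$
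Condition \eqref{push} holds on $Y_1$ and $Y_2$ by continuity. The other mirrors shrink to $p$ or $q$. On them, the left side of \eqref{push} divided by $|\m|$ tends uniformly to
$$\sin(\gamma-s)-\sin s\ \text{ on }M\,,\qquad\sin b-\sin\psi_0(b)\ \text{ on }X_1,X_2\,,\qquad-2\sin s\ \text{ on }C',C''\,.$$
These quantities are positive on the compact intervals concerned. So \eqref{push} holds on all seven mirrors.

\step{There is no obstruction.} We check that no interior point of a segment lies on a mirror or in $\{p,q\}$.

Each beam is embedded, apart from a possible vertex: either it is radial about $p$, $p'$ or $q$, or Lemma \ref{L5} (ii) applies. In particular, a beam meets the mirrors which bound it only at its ends.

In the limit configuration, the two long beams of Family 1 lie in the closed upper half-plane. The beam $qY_1$ meets the real axis only at $q$, and $Y_1X_1$ meets it only at $p$. In the same way $MY_2$ and $Y_2X_2$ lie in the closed lower half-plane, and meet the axis only at $p$ and only at $q$ respectively. The other beams shrink to $p$ or $q$. So it remains to examine the beams and mirrors which accumulate at the same point $p$ or $q$.

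At each of these points, the sectors centred there lie in disjoint cones, by Proposition \ref{P4} (i). None of them meets the mirror which closes another one. Near $p$, consider the height $(\x-p)\cdot e_p(0)$. It is at least a positive multiple of $\delta_1$ on the beam $MY_2$, including $M$. It is at most $\max|X_1-p|$ on the beam $Y_1X_1$, including $X_1$, because $\cos\psi>0$. For small $\delta_2$ these two beams are therefore disjoint. The first avoids $p$, and so does the second by Lemma \ref{L5} (ii). Near $q$, the beam $Y_2X_2$ avoids $q$ by the same lemma. So it avoids $C'$ and $C''$ when $\delta_3$ is small. These observations also show that the mirrors are pairwise disjoint.

\step{The domain.} Let $\cT$ be the union of all the beams. It is compact. Extend each mirror slightly beyond its ends. By transversality and the previous step, near a mirror the set $\cT$ lies on one side of the extended arc, and touches it only along the mirror. On the other side we place a thin smooth closed topological disc, whose boundary contains a neighbourhood of the mirror in the extended arc. We do this so that the seven obstacles are disjoint and meet $\cT$ only along the mirrors.

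On the mirrors we have $\m\cdot\bn<0$, and the curvature has only simple zeros. By the transversality theorem, a small deformation of the obstacles away from the mirrors makes all the zeros of $\m\cdot\bn$ and of the curvature simple.

For $P=p,q$ we add the closed disc of radius $r_0$ centred at $P-r_0e_P(0)$. If $r_0$ is small, the ball $|\x-P|\le3r_0$ meets no other obstacle, and no beam except the sectors centred at $P$. The disc then meets $\cT$ only at $P$. At the point $P-r_0e_P(0)+r_0e_P(t)$ of its boundary,
$$\m\cdot\bn=-|\m(P)|\sin t+r_0\bigl(\cos(\alpha+t)-\cos\alpha\bigr)\,.$$
For small $r_0$ this function has two simple zeros. One of them is $t=0$, where its derivative is negative. This gives (i).

Let $\Omega$ be a large open disc centred at $\x_0$ with the nine obstacles removed. It is connected, $\m\cdot\bn>0$ on the outer circle, and all the required properties hold.
\end{proof}

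From now on $\cT$ denotes the set defined in this proof. Note that
\begin{equation}\label{Tsign}
\m\cdot\bn\le0\quad\text{on }\cT\cap\partial\Omega\,.
\end{equation}

\section{Quasimodes}\label{S4}

Let $\mathcal D$ be the domain of the mixed Laplacian. It consists of the $U\in H^1_D$ such that $\Delta U\in L^2(\Omega)$ and $\int\nabla U\cdot\nabla\varphi=-\int\varphi\,\Delta U$ for all $\varphi\in H^1_D$. Norms without subscript are $L^2$ norms. We fix a smooth function $\chi_0:\R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

\subsection{Near a point of the interface}

Let $\Omega$ be given by Proposition \ref{P6}, let $P\in\{p,q\}$, and write $\x=P+re_P(s)$. Functions of $s$ are extended by zero for $|s|>\frac\pi2$. Let $\cE_0$ be the space of finite sums $\sum c_l\phi_l$ whose derivatives of orders $0,\dots,7$ vanish at $\pm\frac\pi2$. These conditions are equivalent to
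$$\sum_l(-1)^l\mu_l^jc_l=0\,,\qquad0\le j\le7\,.$$
A sequence orthogonal to all such $(c_l)$ is the product of $(-1)^l$ and a polynomial in $l$. It is not square summable unless it is zero. Hence $\cE_0$ is dense in $\cE$.

\begin{lemma}\label{L7}
Let $f\in\cE_0$ and $\Omega_P=\Omega\cap\{r<r_0\}$. For large $k$ there are real functions $V_k\in H^1(\Omega_P)$, smooth up to $\partial\Omega$ away from $P$, with the following properties.
\begin{enumerate}
\item[(i)] $V_k=0$ on $\partial\Omega_D$, $\partial_\nu V_k=0$ on $\partial\Omega_N$, and $\nabla V_k=O(r^{-1/2})$ for each fixed $k$.
\item[(ii)] $\|(\Delta+k^2)V_k\|=O(k^{7/8})$.
\item[(iii)] The trace of $V_k$ on $\partial\Omega$ is bounded in $L^2$ and supported in $r\le3k^{-3/4}$.
\item[(iv)] The difference $V_k-r^{-1/2}f(s)\sin kr$ tends to $0$ in $L^2(\Omega_P)$. Its radial derivative is bounded uniformly in $k$ on $r\ge r'$, for each $r'>0$.
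\end{enumerate}
\end{lemma}

\begin{proof}
Write $f=\sum c_l\phi_l$. The function
$$v(\rho,s)=\sqrt{\pi/2}\,\sum(-1)^lc_l\,J_{\mu_l}(\rho)\,\phi_l(s)$$
solves $(\Delta+1)v=0$ in the half-plane, with the mixed boundary conditions. Near the origin, $v=O(\rho^{1/2})$ and $\nabla v=O(\rho^{-1/2})$. For half-integer orders, Hankel's expansion is a finite sum \cite{Wa}:
$$(-1)^l\sqrt{\pi/2}\,J_{\mu_l}(\rho)=\sum_{j\ge0}\Pi_j(\mu_l^2)\,\rho^{-j-1/2}\sin\bigl(\rho+\tfrac{j\pi}2\bigr)\,,\qquad\Pi_j(x)=\frac1{j!\,8^j}\prod_{i=1}^j\bigl(4x-(2i-1)^2\bigr)\,.$$
Consequently $v$ is the finite sum
\begin{equation}\label{hankel}
v=\sum_{j\ge0}\rho^{-j-1/2}\sin\bigl(\rho+\tfrac{j\pi}2\bigr)\ \Pi_j(-\partial_s^2)f(s)\,.
\end{equation}

\step{A cut-off near the grazing directions.} Let $t=\frac\pi2-|s|$. For $j\le4$, the function $\Pi_j(-\partial_s^2)f$ is $O(t^{8-2j})$. So \eqref{hankel} gives
\begin{equation}\label{graze}
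|v|+|\nabla v|\le C\rho^{-9/2}\qquad\text{if }\rho\ge1\text{ and }t\le2\rho^{-1/2}\,.
\end{equation}
Put
$$v_k=\Bigl(1-\chi_0(t\rho^{1/2})\bigl(1-\chi_0(k^{-1/4}\rho)\bigr)\Bigr)v\,,\qquad W_k(r,s)=k^{1/2}v_k(kr,s)\,,\qquad r_k=k^{-3/4}\,.$$
The gradient and the Laplacian of the cut-off are bounded uniformly in $k$. By \eqref{graze}, $|(\Delta+1)v_k|\le C\rho^{-9/2}\mathbf 1_{\rho\ge k^{1/4}}$. Hence
$$\|(\Delta+k^2)W_k\|=k^{3/2}\|(\Delta+1)v_k\|=O(k^{5/8})\,.$$
For $r\ge2r_k$, the function $W_k$ vanishes near the boundary line, and we extend it there by zero to the other half-plane. We have $|W_k|\le Cr^{-1/2}$ everywhere, and $|\nabla^jW_k|\le Ck^jr^{-1/2}$ for $kr\ge1$ and $j\le2$.

\step{Bending the boundary.} In the coordinate $z=(\x-P)/\bt_P$, the obstacle is the disc $|z+ir_0|\le r_0$. The conformal map $\Xi(z)=z/(1-\frac{iz}{2r_0})=z+O(z^2)$ sends its exterior into the upper half-plane. Set
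$$\Xi_k(z)=z+\chi_0\Bigl(\frac{|z|}{4r_k}\Bigr)(\Xi(z)-z)\,,\qquad V_k=W_k\circ\Xi_k\,.$$
This is well defined on $\Omega_P$ for large $k$, since $\Xi_k=\Xi$ for $r\le4r_k$, and $|\Xi_k|>2r_k$ for $r\ge3r_k$. For $r\le4r_k$ the boundary conditions are preserved by conformality. On the circle we have $\im\Xi_k\le0$, so $V_k$ vanishes near the part of the circle where $r\ge3r_k$. This proves (i). It also proves (iii), because the trace of $v$ is square integrable by \eqref{graze}.

For $r\le4r_k$,
$$(\Delta+k^2)V_k=|\Xi'|^2\bigl((\Delta+k^2)W_k\bigr)\circ\Xi+k^2(1-|\Xi'|^2)V_k\,,$$
and the last term is $O(k^2r^{1/2})$. For $4r_k\le r\le8r_k$ we have $D\Xi_k=I+O(r)$ and $D^2\Xi_k=O(1)$. So the change of variables again produces an error $O(k^2r^{1/2})$. For $r\ge8r_k$, $\Xi_k$ is the identity. The $L^2$ norm of these errors is $O(k^2r_k^{3/2})=O(k^{7/8})$, which gives (ii).

Finally, on $r\ge r'$, \eqref{hankel} and \eqref{graze} show that the difference in (iv) is $O(k^{-1})$ and that its radial derivative is $O(1)$. This difference is $O(r^{-1/2})$ on all of $\Omega_P$, so it tends to $0$ in $L^2$ by dominated convergence.
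\end{proof}

\subsection{Bi-dimensional case}

\begin{proposition}\label{P8}
Let $\Omega$ be given by Proposition \ref{P6}. Let $\mathcal V$ be a neighbourhood of $\{p,q\}$, and let $a_1\ge0$ be bounded and tend to $0$ at $p$ and $q$. There are $k_j\to\infty$ and real functions $U_j\in\mathcal D$, whose traces on $\partial\Omega$ are supported in $\mathcal V$, such that
\begin{equation}\label{QM}
\|U_j\|=1\,,\qquad\|(\Delta+k_j^2)U_j\|=o(k_j)\,,\qquad\int_{\partial\Omega_N}a_1U_j^2\,d\sigma\to0\,,
\end{equation}
and $\int_{\Omega\setminus\cT}U_j^2\,d\x\to0$.
\end{proposition}

\begin{proof}
We let $k$ run through the odd multiples of $N\pi/4$. Since $N$ is odd,
\begin{equation}\label{phase}
\sin k(4-r)=\sin kr\,,\qquad-\sin k(8-r)=\sin kr\,,\qquad\sin(4k/N)=0\,.
\end{equation}
Fix a small $\eta>0$.

\step{Geometric optics along the beams.} In Family 1 or 2, let $\x(b,L)$ be the point reached after a length $L$ on the trajectory of index $b$. On each beam $(b,L)$ is a system of coordinates, away from $p$ and $q$. The product $\partial_b\x\cdot\partial_L\x$ is constant along each segment, and it vanishes on the first one. At a mirror $Z(b)$, reached for $L=L_Z(b)$, we have $\partial_b\x=Z'-L_Z'\,v$, where $v$ is the incoming or the outgoing velocity. Since $Z'\cdot v_{\rm in}=Z'\cdot v_{\rm out}$, the relation $\partial_b\x\cdot\partial_L\x=0$ persists after the reflection, and $D=|\partial_b\x|$ is continuous there.

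On each beam we thus have $\nabla L=\partial_L\x$ and $\Delta L=\partial_LD/D$. For every smooth function $\Phi$ it follows that
\begin{equation}\label{wkb}
(\Delta+k^2)\bigl(\Phi(b)D^{-1/2}\sin kL\bigr)=\Delta\bigl(\Phi(b)D^{-1/2}\bigr)\sin kL\,.
\end{equation}
For Family 1, choose $\Phi$ smooth, compactly supported in the interior of $J_p$, and within $\eta$ of $f_p(-b)$ in $L^2(J_p)$. For Family 2, do the same with $J_q$ and $f_q(-b)$. On the beam which follows the $i$-th reflection, $i\ge0$, consider the function $(-1)^i\Phi(b)D^{-1/2}\sin kL$. On the sectors of Family 3 consider $\Phi(s)r^{-1/2}\sin kr$, where $\Phi$ is smooth, compactly supported in the interior of $I'\cup I''$, and within $\eta$ of $f_q$ in $L^2(I'\cup I'')$.

Let $U^0$ be the sum of all these functions, each extended by zero. It is supported in $\cT$, and it is smooth on $\overline\Omega\setminus\{p,q\}$ by Proposition \ref{P6} (iii). It vanishes on the mirrors of Families 1 and 2, where the incoming and outgoing terms cancel. It vanishes on those of Family 3 by \eqref{phase}. It is zero near every other point of $\partial\Omega\setminus\{p,q\}$. By \eqref{wkb}, $(\Delta+k^2)U^0$ is bounded uniformly in $k$ outside any neighbourhood of $\{p,q\}$.

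On the first beam of Family $j$, $j=1,2$, we have $L=r$ and $D=r|\sigma_j'(b)|$. On the last beam we have $D=r$, and $L=4-r$ or $L=8-r$. By \eqref{phase} and Proposition \ref{P4} (i), (ii), we conclude that, for $P=p,q$,
\begin{equation}\label{near}
U^0=r^{-1/2}\tilde f_P(s)\sin kr\quad\text{in }\Omega_P\,,\qquad\|\tilde f_P-f_P\|\le3\eta\,.
\end{equation}

\step{Gluing.} Fix $r_1<r_0/2$, independent of $\eta$, such that the discs $|\x-P|\le2r_1$ lie in $\mathcal V$. Choose $\hat f_P\in\cE_0$ with $\|\hat f_P-f_P\|\le\eta$, and let $V_{k,P}$ be given by Lemma \ref{L7} for this profile. Set
$$U=U^0+\sum_{P=p,q}\chi_P\,(V_{k,P}-U^0)\,,\qquad\chi_P=\chi_0(|\x-P|/r_1)\,.$$
This function satisfies the boundary conditions classically away from $p$ and $q$, and $\nabla U=O(r^{-1/2})$ at these points. Green's formula therefore holds against bounded elements of $H^1_D$, which are dense. So $U\in\mathcal D$.

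By Lemma \ref{L7} (ii) and \eqref{wkb}, $(\Delta+k^2)U$ is equal to
$$\sum_P\bigl(2\,\partial_r\chi_P\,\partial_r+\Delta\chi_P\bigr)(V_{k,P}-U^0)$$
up to a term of norm $o(k)$. From \eqref{near} and Lemma \ref{L7} (iv) we obtain, with $C$ independent of $\eta$,
$$\limsup_{k\to\infty}k^{-1}\|(\Delta+k^2)U\|\le C\eta\,,\qquad\liminf_{k\to\infty}\|U\|^2\ge\frac{r_1}2\|\hat f_p\|^2\,.$$
Outside $\cT$ we have $U=\sum\chi_PV_{k,P}$, and $f_P$ vanishes in the directions which do not belong to the sectors. Hence $\limsup\|U\|_{L^2(\Omega\setminus\cT)}\le C\eta$. By Lemma \ref{L7} (iii), the trace of $U$ is supported in $\mathcal V$, and $\int a_1U^2d\sigma\to0$ as $k\to\infty$.

To conclude, take $\eta=1/j$, choose $k_j$ large enough for this value of $\eta$, and normalize $U$.
\end{proof}

\subsection{General case}

\begin{proposition}\label{P9}
Let $d_0=\cos\alpha_0$. For every $n\ge2$ and every rotated multiplier with $0<d<d_0$, there are a domain satisfying \eqref{G}, numbers $k_j\to\infty$ and real functions $U_j\in\mathcal D$ such that \eqref{QM} holds with $a_1=\m\cdot\bn$.
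\end{proposition}

\begin{proof}
By the normal form of skew-symmetric matrices, there are orthogonal coordinates $\x=(z,y)\in\C\times\R^{n-2}$ in which
$$\m(\x)=\bigl(e^{i\alpha}(z-z_0),\,\m_2(y)\bigr)\,,\qquad\alpha=\arccos d\in(\alpha_0,\tfrac\pi2)\,.$$
Let $\Omega_2$ be the plane domain of Proposition \ref{P6}. If $n=2$ we apply Proposition \ref{P8}.

If $n\ge3$, let $\varrho$ be a smooth defining function of $\Omega_2$, negative inside. Let $\theta$ be smooth and zero on $[0,1]$, with $\theta'>0$ on $(1,\infty)$ and $\theta(\infty)=\infty$. The set $\{\varrho(z)+\theta(|y|)<0\}$ is a bounded connected smooth domain. For $|y|<1$ it coincides with the cylinder over $\Omega_2$, and $\m\cdot\bn$ is there the same function of $z$ as in the plane. By the transversality theorem, a small deformation supported in $|y|>3/4$ gives a domain satisfying \eqref{G}.

Multiply the functions of Proposition \ref{P8} by a fixed real function of $y$, smooth, supported in $|y|<1/2$ and of norm $1$. This adds to $(\Delta+k_j^2)U_j$ a term which is bounded in $L^2$, so \eqref{QM} is preserved.
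\end{proof}

\section{Proof of the main results}\label{S5}

Both theorems follow from a comparison between the damped solution and a standing wave.

\begin{lemma}\label{L10}
Let $k_j\to\infty$, let $U_j\in\mathcal D$ satisfy \eqref{QM} and $\int_\Omega a_0U_j^2\,d\x\to0$, and let $g$ satisfy \eqref{F}. Given $E_0>0$, put $c_j=\sqrt{2E_0}/\|\nabla U_j\|$ and $w_j=c_j\cos(k_jt)\,U_j$. Let $u_j$ be the solution of $(S)$ with initial data $(c_jU_j,0)$. Then $E(u_j-w_j,t)\to0$ uniformly on bounded intervals of time. In particular \eqref{ND} holds.
\end{lemma}

\begin{proof}
By \eqref{QM}, $\|\nabla U_j\|^2=k_j^2+o(k_j)$. So $c_jk_j\to\sqrt{2E_0}$. It follows that $E(w_j,t)\to E_0$ and that $F_j=w_j''-\Delta w_j\to0$ in $L^2(\Omega)$, both uniformly in $t$.

Since $g(0)=0$, the initial data belong to the domain of the generator, and $u_j$ is a strong solution. The difference $z_j=u_j-w_j$ has zero initial data and satisfies
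$$\frac d{dt}E(z_j,t)=-\int_\Omega F_jz_j'\,d\x-\int_\Omega a_0\,u_j'(u_j'-w_j')\,d\x-\int_{\partial\Omega_N}a_1\,g(u_j')(u_j'-w_j')\,d\sigma\,.$$
By \eqref{F}, $s\,g(s)\ge g(s)^2/K$. Young's inequality then gives
$$\frac d{dt}E(z_j,t)\le E(z_j,t)+\frac12\|F_j\|^2+\frac14\int_\Omega a_0|w_j'|^2\,d\x+\frac K4\int_{\partial\Omega_N}a_1|w_j'|^2\,d\sigma\,.$$
The last three terms tend to $0$ uniformly in $t$, and Gronwall's lemma gives the first assertion. Hence $E(u_j,T)\to E_0=E(u_j,0)$. As the energy is non-increasing, \eqref{ND} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Apply Lemma \ref{L10}, with $a_0=0$, to the functions of Proposition \ref{P9}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
After an orthogonal change of coordinates, $\m(\x)=e^{i\alpha}(\x-\x_0)$. We take $\Omega$, $p$, $q$ and $\cT$ from Proposition \ref{P6}. By \eqref{ray} and \eqref{Tsign}, a ray which stays in $\cT$ satisfies $(\m(\x)\cdot\x')'\ge d$. Its length is therefore at most $T_0$, which is (i).

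If $a_0$ vanishes on $\cT$, the functions of Proposition \ref{P8} satisfy $\int a_0U_j^2\to0$. So (ii) follows from Lemma \ref{L10}. If $a_0=0$, $a_1=0$ and $E_0=1$, the same lemma gives
$$\|u_j'(t)\|_{L^2(\omega)}\le\|u_j'(t)-w_j'(t)\|+c_jk_j\|U_j\|_{L^2(\omega)}\to0$$
uniformly on $[0,T]$, which is (iii).

Finally, suppose that $\partial\Omega_N$ is reduced to two subarcs ending at $p$ and $q$. If $\mathcal V$ is small enough, the traces of the $U_j$ vanish outside these arcs. The $U_j$ then belong to the domain of the new mixed Laplacian, and the same proof applies.
\end{proof}

\section{Comments on the example}

\subsection{The role of the orientation}

For $f=\sum c_l\phi_l\in\cE$, the relation $2\phi_l\phi_{l'}=\cos2(l-l')s-\sin(2l+2l'+1)s$ gives
$$\int_{-\pi/2}^{\pi/2}\sin s\ f(s)^2\,ds=-\frac\pi4\,c_0^2\,.$$
Here $c_0$ is the coefficient of the only mode with a square root singularity. So a standing wave receives from the interface a force directed towards the Neumann part. This is the high frequency form of the term $\m\cdot\bt\,|\zeta|^2$ in the Rellich relation. All our mirrors push in the direction of $\m$, by \eqref{push}. The points $p$ and $q$ can balance them because $\m\cdot\bt=|\m|>0$ there, in violation of \eqref{O}.

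\subsection{Comparison with the modified control condition}

The condition of \cite[Definition 1.2]{CR2} requires in particular that every ray starting outside $\Gamma$ reach the damped region, forwards or backwards, without meeting $\Gamma$ tangentially on the way. It fails for our set $\omega$, so Theorem \ref{T2} does not contradict the decay theorem of \cite{CR2}. Indeed, consider the ray which leaves $p$ tangentially with velocity $e_p(-\frac\pi2)$. It follows Family 1 backwards to $q$, where it is reflected into the direction $e_q(-8\gamma)$. Since $-8\gamma\in I''$, it is sent back by $C''$, and returns tangentially to $p$ without leaving $\cT$.

Diffraction is not confined to tangential rays, however. For $17\lambda<b<\frac\pi2$ we have $f_p(-b)>0$ and $f_p(b)=0$. The quasimodes thus carry energy along rays which meet $\Gamma$ transversally, and in the limit they carry none along the reflected rays. So the support of their semiclassical measure is not invariant under reflection at hyperbolic points of $\Gamma$, contrary to what \cite[Remark 2]{CR2} suggests.

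\end{document}
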